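# A Two-Variance Proof of Minimaxity for Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** A confidence procedure can be minimax for expected size under a coverage constraint, or minimax for the loss "size minus coverage". Casella and Hwang (1991) gave a necessary and sufficient condition for the second property to imply the first, assuming that some loss-minimax procedure meets the condition. They also proved both properties for the usual confidence sphere for a normal mean with covariance $\sigma^2I$, $\sigma$ unknown, when volume is scaled by $\sigma^{-p}$ and the weight in the loss matches the radius. We give simpler proofs of both results. The equivalence theorem is the equality case of one chain of inequalities. The normal result follows by comparing size at one variance with coverage at a fixed multiple of that variance. It needs no invariance theorem and no mixing over the variance.

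*Key words and phrases:* Confidence sets, expected volume, minimax estimation, Neyman–Pearson lemma, unknown variance.

## 1. Introduction

A set estimator should be small and should usually contain the parameter. One can fix the coverage at $1-\alpha$ and minimize the largest expected size, or subtract the coverage from the expected size and minimize the largest difference. Casella and Hwang (1991) call the solutions $\alpha$-minimax and $k$-minimax, respectively. Their Theorems 2.1 and 2.2 relate the two notions. Their Theorems 3.3 and 3.4 show that the usual sphere for a normal mean with unknown variance, with a suitable radius, is minimax in both senses. The aim of this paper is to prove these four theorems, in full and from first principles, by shorter arguments.

The sufficiency half of the equivalence goes back to Blyth (1951). Casella and Hwang add separate arguments for necessity and for the converse implication, and the first of these selects a parameter value of maximum risk. We obtain all three statements from one inequality, and no maximum has to be attained. Since the original proofs are short, the saving here is modest.

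The larger saving is in the normal problem, where we know of two earlier routes. One finds the best invariant set and appeals to the Hunt–Stein theorem for the location-scale group (Kiefer (1957), Hooper (1982)). The other, which Casella and Hwang carry out, uses normal and inverse gamma priors. It approximates the Bayes set from inside and outside, and passes to the limit in three hyperparameters and a truncation level. Related problems are treated by Evans, Hansen and Stark (2005), who use duality for restricted means, and by Leeb and Kabaila (2017), who use truncated gamma priors to prove admissibility in dimensions one and two.

Our proof rests on an observation: if size is measured at standard deviation $\sigma$ and coverage at $\rho\sigma$, for the right constant $\rho$, then the usual sphere is a likelihood ratio region. The mismatch between $\sigma$ and $\rho\sigma$ can then be removed, because coverage probabilities are bounded. One fixed prior on the mean and one limit suffice.

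Several ingredients are borrowed. Testing against a single enlarged variance is a device of Lehmann and Stein (1948) for Student's hypothesis. Wang and Ramdas (2023) also use a two-point comparison with unequal variances to bound the width of intervals from below. Treating expected volume as a testing error is due to Ghosh (1961) and Pratt (1961). Letting the noise shrink under a fixed prior is familiar from local asymptotic minimax theory (Hájek (1972)). We have not seen these ideas combined into a proof of the present theorems.

Section 2 proves the equivalence theorem in a general model. Section 3 treats the normal mean, and its proofs do not depend on that theorem.

## 2. Equivalence of the Minimax Criteria

Let $\gamma$ be the parameter. A confidence procedure $C$ has a coverage probability $P_\gamma(C)\in[0,1]$ and an expected size $E_\gamma\varphi(C)\in[0,\infty]$. The size $\varphi(C)$ is $k$ times the volume, where the weight $k\ge0$ may depend on the data and on $\gamma$. The risk is

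$$R(\gamma,C)=E_\gamma\varphi(C)-P_\gamma(C).$$

Write

$$v(C)=\sup_\gamma E_\gamma\varphi(C),\qquad r(C)=\sup_\gamma R(\gamma,C),\qquad r_0=\inf_C r(C).$$

The empty set has risk zero, so $-1\le r_0\le0$. We say that $C$ has *level* $1-\alpha$ if $P_\gamma(C)\ge1-\alpha$ for all $\gamma$.

**Definition 2.1.** The class $\mathcal G_k$ of *$k$-minimax* procedures consists of the minimizers of $r$ among all procedures. The class $\mathcal G_\alpha$ of *$\alpha$-minimax* procedures consists of the minimizers of $v$ among procedures of level $1-\alpha$. The class $\mathcal G^*$ consists of the procedures $C$ of level $1-\alpha$ for which some sequence $\gamma_n$ satisfies both $E_{\gamma_n}\varphi(C)\to v(C)$ and $P_{\gamma_n}(C)\to1-\alpha$.

**Theorem 2.1.** *If $\mathcal G_k\cap\mathcal G^*\ne\emptyset$, then $\mathcal G_\alpha=\mathcal G_k\cap\mathcal G^*$.*

**Proof.** Every $C$ of level $1-\alpha$ satisfies

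$$r_0\;\le\;r(C)\;\le\;v(C)-(1-\alpha).\tag{2.1}$$

The first inequality is an equality exactly when $C\in\mathcal G_k$, and in that case $v(C)\le r_0+1<\infty$. For finite $v(C)$, the gap in the second inequality is

$$\inf_\gamma\Big\{\big[v(C)-E_\gamma\varphi(C)\big]+\big[P_\gamma(C)-(1-\alpha)\big]\Big\}.$$

Both brackets are nonnegative, so this gap is zero exactly when $C\in\mathcal G^*$. Thus $\mathcal G_k\cap\mathcal G^*$ is the set of procedures attaining the lower bound $v(C)\ge r_0+1-\alpha$. If the bound is attained at all, that set is $\mathcal G_\alpha$. ∎

Under the stated hypothesis, it follows that a $k$-minimax procedure of level $1-\alpha$ is $\alpha$-minimax if and only if it lies in $\mathcal G^*$, and that every $\alpha$-minimax procedure is $k$-minimax. These are Theorems 2.1 and 2.2 of Casella and Hwang (1991).

## 3. The Normal Mean with Unknown Variance

Let $X\sim N_p(\theta,\sigma^2I)$ and $S^2\sim\sigma^2\chi^2_\nu/\nu$ be independent, where $p\ge1$, $\nu>0$, and $\gamma=(\theta,\sigma)$ ranges over $R^p\times(0,\infty)$.

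As in Joshi (1969), procedures may be randomized. A procedure $C$ is given by a measurable function $\lambda(x,s,t)\in[0,1]$, the probability of including the point $t$ when $(x,s)$ is observed. For a constant $k>0$,

$$\mathrm{Vol}(C)=\int\lambda(X,S,t)\,dt,\qquad \varphi(C)=\frac{k}{\sigma^p}\mathrm{Vol}(C),\qquad P_{\theta,\sigma}(C)=E_{\theta,\sigma}\lambda(X,S,\theta).$$

All changes in the order of integration below involve nonnegative integrands.

For $b\ge0$, let $C_b=\{\theta:|\theta-x|\le bs\}$. Each $k\in(0,(2\pi)^{-p/2}]$ corresponds to exactly one $c\ge0$, and conversely, through

$$k=(2\pi)^{-p/2}\rho^{-(p+\nu)},\qquad \rho^2=1+c^2/\nu.\tag{3.1}$$

Fix $k$, $c$ and $\rho$ related in this way.

Let $g(u)\propto u^{\nu-1}e^{-\nu u^2/2}$, $u>0$, be the density of $S/\sigma$. Let $f(z,u)$ be the density of $(\theta-X,S)$ when $\sigma=\rho$. Since $\nu(\rho^2-1)=c^2$,

$$f(z,u)=\frac{e^{-|z|^2/(2\rho^2)}}{(2\pi\rho^2)^{p/2}}\cdot\frac{g(u/\rho)}{\rho}=k\,g(u)\exp\left\{\frac{c^2u^2-|z|^2}{2\rho^2}\right\}.\tag{3.2}$$

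Hence $f>kg$ where $|z|<cu$, and $f<kg$ where $|z|>cu$. Put

$$m=\iint\min\{kg(u),f(z,u)\}\,dz\,du\le1.$$

**Lemma 3.1.** *The sphere $C_b$ has constant expected size and constant coverage. Its risk is $m-1$ if $b=c$, and is larger otherwise.*

**Proof.** Both quantities depend only on the law of $(\theta-X,S)/\sigma$, so they are constant. Evaluating the size at $\sigma=1$ and the coverage at $\sigma=\rho$ gives

$$1+R(\gamma,C_b)=\iint_{|z|\le bu}kg(u)\,dz\,du+\iint_{|z|>bu}f(z,u)\,dz\,du.$$

By (3.2), the smaller of the two integrands is selected almost everywhere if and only if $b=c$. ∎

We now make the same comparison for an arbitrary procedure $C$. Let $w$ be the $N_p(0,I)$ density, and define the average size and average noncoverage

$$V(\sigma)=\int E_{\theta,\sigma}\varphi(C)\,w(\theta)\,d\theta,\qquad Q(\sigma)=\int\big[1-P_{\theta,\sigma}(C)\big]\,w(\theta)\,d\theta.$$

**Lemma 3.2.** *There is a function $h$, not depending on $C$, such that*

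$$V(\sigma)+Q(\rho\sigma)\ge h(\sigma)\quad\text{for all }\sigma>0,\qquad\text{and}\qquad\liminf_{\sigma\to0}h(\sigma)\ge m.\tag{3.3}$$

**Proof.** Give $\theta$ the density $w$. At standard deviation $\sigma$, the variable $X$ is independent of $S$ and has the $N_p(0,(1+\sigma^2)I)$ density, which we call $w_\sigma$. Substituting $s=\sigma u$ and $t=x+\sigma z$ cancels the factor $\sigma^{-p}$, and

$$V(\sigma)=\iiint\lambda(x,\sigma u,x+\sigma z)\;kg(u)\,w_\sigma(x)\,dx\,dz\,du.$$

At standard deviation $\rho\sigma$, the pair $(\theta-X,S)/\sigma$ is independent of $\theta$ and has density $f$. Substituting $\theta=x+\sigma z$,

$$Q(\rho\sigma)=\iiint\big[1-\lambda(x,\sigma u,x+\sigma z)\big]\,f(z,u)\,w(x+\sigma z)\,dx\,dz\,du.$$

Since $0\le\lambda\le1$, the sum of these two integrals is at least

$$h(\sigma)=\iiint\min\big\{kg(u)\,w_\sigma(x),\;f(z,u)\,w(x+\sigma z)\big\}\,dx\,dz\,du.$$

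As $\sigma\to0$, the integrand tends pointwise to $w(x)\min\{kg(u),f(z,u)\}$, whose integral is $m$. Fatou's lemma gives (3.3). ∎

Both minimax theorems now follow.

**Theorem 3.3.** *Let $0<k\le(2\pi)^{-p/2}$, and let $c$ be given by (3.1). Then $C_b$ is $k$-minimax if and only if $b=c$.*

**Proof.** By Lemma 3.1, it is enough to show that $1+r(C)\ge m$ for every $C$ with $r(C)<\infty$. Averaging the risk over $\theta$ gives $V(\sigma)+Q(\sigma)\le1+r(C)$. Combined with (3.3), this yields

$$h(\sigma)+Q(\sigma)\le1+r(C)+Q(\rho\sigma).$$

As $\sigma\to0$, the functions $Q(\sigma)$ and $Q(\rho\sigma)$ have the same lower limit $q\in[0,1]$. Taking lower limits gives $m+q\le1+r(C)+q$, and $q$ cancels. ∎

**Theorem 3.4.** *If $P(F_{p,\nu}\le c^2/p)=1-\alpha$, then $C_c$ is $\alpha$-minimax for the size $k\sigma^{-p}\mathrm{Vol}(C)$, for any constant $k>0$.*

**Proof.** The value of $k$ does not affect $\alpha$-minimaxity, so choose it by (3.1). The sphere $C_c$ has coverage $1-\alpha$, so Lemma 3.1 gives $v(C_c)=m-\alpha$. If $C$ has level $1-\alpha$, then $Q\le\alpha$, and (3.3) gives $v(C)\ge V(\sigma)\ge h(\sigma)-\alpha$. Letting $\sigma\to0$, we obtain $v(C)\ge m-\alpha$. ∎

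**Remark.** With $k$, $c$ and $\alpha$ matched as above, $C_c\in\mathcal G_k\cap\mathcal G^*$. Theorem 2.1 therefore gives another proof of Theorem 3.4, and identifies all the $\alpha$-minimax procedures in this problem. Also, every location-scale invariant procedure has constant risk, so Theorem 3.3 shows that $C_c$ is best invariant. This is Theorem 3.1 of Casella and Hwang (1991).

Lastly, Lemma 3.2 involves only two variances, and so it gives somewhat more than Theorem 3.4. The sphere is minimax in $\theta$ at each separate variance, even against competitors whose coverage is controlled at just one other variance.

**Corollary 3.5.** *Let $P(F_{p,\nu}\le c^2/p)=1-\alpha$ and $\rho^2=1+c^2/\nu$, and fix $\sigma_0>0$. If $P_{\theta,\rho\sigma_0}(C)\ge1-\alpha$ for all $\theta$, then*

$$\sup_\theta E_{\theta,\sigma_0}\mathrm{Vol}(C)\ge E_{0,\sigma_0}\mathrm{Vol}(C_c).$$

**Proof.** Choose $k$ by (3.1). Given $\sigma>0$, put $a=\sigma_0/\sigma$ and consider the procedure $\lambda(ax,as,at)$. Its expected size at $(\theta,\sigma)$ is that of $C$ at $(a\theta,\sigma_0)$. Its coverage at $(\theta,\rho\sigma)$ is that of $C$ at $(a\theta,\rho\sigma_0)$. Applying (3.3) to this procedure gives

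$$\sup_\theta E_{\theta,\sigma_0}\varphi(C)\ge h(\sigma)-\alpha.$$

Let $\sigma\to0$, and recall that $m-\alpha=E_{0,\sigma_0}\varphi(C_c)$. ∎
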